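# Nonlinear Recurrence Breaks the Curse of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent neural network (RNN) can approximate a target stably under weight perturbations only if the target forgets exponentially fast. Recent inverse approximation theorems suggest that nonlinear activations do not lift this curse of memory. We show that, for standard discrete-time RNNs, they do. ReLU networks with bounded weights approximate every linear functional with summable kernel, and a large class of nonlinear functionals, so that a weight perturbation of size $\beta$ causes an error $O(\beta)$. The constants depend neither on the memory of the target nor on the accuracy. On a finite input alphabet the same holds for every fading-memory target. Under mean-field width scaling, both results extend to tanh and the other usual activations. We also prove an inverse theorem that assumes nothing about the memory of the approximants. For linear targets this gives a dichotomy among the usual activations: without scaling, the curse holds exactly when the activation is differentiable at the origin; with mean-field scaling, it holds exactly when the activation is linear.

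## 1 Introduction

Recurrent networks have long been known to have trouble with long-term dependencies (Bengio et al., 1994). Approximation theory asks how much of this trouble is due to the architecture. Li et al. (2021, 2022) showed that linear RNNs with a fixed stability margin can only approximate targets with exponentially decaying memory, a limitation known as the *curse of memory*.

Wang, Li and Li (2024) asked whether a nonlinear recurrent activation removes the limitation. They introduced *stable approximation*, in which the approximants must tolerate weight perturbations whose size does not shrink with the accuracy. They proved a Bernstein-type theorem for a continuous-time RNN with tanh-like activations: stable approximation forces exponential memory, provided the weights are bounded and the memories of the perturbed models decay uniformly. Their experiments suggest the same for ReLU. A parallel theorem holds for state-space models (Wang and Li, 2024). Both papers conclude that long memory calls for a reparameterization of the recurrent weights.

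We reach the opposite conclusion for the standard discrete-time RNN. A nonlinear recurrence can correct the errors caused by its own perturbed weights, and it can do so with weight norms independent of the amount of information it stores. Our main contributions are:

1. **Real inputs (Theorem 3.1).** Every linear functional with summable kernel, and every normalized sum of smooth functions of such functionals, has a stable approximation with bounded weights. The perturbation error is $O(\beta)$, which is the optimal order. No rate of memory decay is assumed.
2. **Token inputs (Theorem 3.2).** On a finite alphabet, one weight bound and one stability radius serve all normalized fading-memory targets. The outputs are Lipschitz in the weights, uniformly in the target, the width and the sequence length.
3. **An inverse theorem (Theorem 3.4).** For unscaled networks whose activation is smooth at the origin, a higher-order memory function of the target decays exponentially. The uniform decay assumption is not needed. With Theorem 3.1, this determines which activations suffer from the curse (Corollary 3.5).

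**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For $\rho=(\rho_l)_{l\ge0}$ in $\mathbb R^d$, put $\|\rho\|_1=\sum_l|\rho_l|_1$. Bold letters denote sequences. The constant $C$ may change from line to line.

## 2 Problem formulation and prior results

### 2.1 The approximation problem

Inputs take values in a set $X$, which is either $[-1,1]^d$ (*real inputs*) or a finite subset of it containing $0$ (*token inputs*). Sequences start at $t=1$, and $x_t=0$ for $t\le0$. A target $\mathbf H$ is given by $H_t(\mathbf x)=H(x_t,x_{t-1},\dots)$, where $H:X^{\mathbb N}\to\mathbb R$ is bounded and $H(\mathbf 0)=0$. Errors are measured in the norm
$$\|\mathbf H\|=\sup_{t\ge1}\sup_{\mathbf x}|H_t(\mathbf x)|.$$
The target has *fading memory* if $H$ is continuous in the product topology. It is a *linear functional* if $H_t(\mathbf x)=\sum_{l\ge0}\rho_l\cdot x_{t-l}$ with $\|\rho\|_1<\infty$.

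### 2.2 The RNN architecture and stable approximation

An RNN of width $m$ with weights $\theta=(W,U,b,c)$ computes $\widehat H_t(\mathbf x;\theta)=\hat y_t$ by
$$h_t=\sigma_\gamma(Wh_{t-1}+Ux_t+b),\qquad \hat y_t=c^\top h_t,\qquad h_0=0,\tag{1}$$
where $\sigma_\gamma(z)=\sigma(\gamma z)/\gamma$ acts coordinatewise. We put $|\theta|=\max(|W|,|U|,|b|,|c|)$.

We consider the *plain* scaling $\gamma=1$ and the *mean-field* scaling $\gamma=\sqrt m$. Network (1) is the ordinary RNN with weights $(W,\gamma U,\gamma b,c/\gamma)$ and state $\gamma h_t$. So the two scalings have the same hypothesis space and the same recurrent matrix. The second allows activity of order one in every neuron, as is usual for wide networks (Yang et al., 2023). For linear, ReLU and leaky ReLU activations the scalings coincide.

**Definition 2.1.** Let $\theta_1,\theta_2,\dots$ be networks of arbitrary widths. Following Wang, Li and Li (2024), their perturbation error is
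$$E(\beta)=\limsup_{n\to\infty}\ \sup_{|\tilde\theta-\theta_n|\le\beta}\|\mathbf H-\widehat{\mathbf H}(\cdot;\tilde\theta)\|.$$
The approximation is *stable* if $E(\beta)\to0$ as $\beta\to0$. It is *$\beta_0$-stable* if $E(0)=0$ and $E$ is continuous on $[0,\beta_0]$. It has *bounded weights* if $\sup_n|\theta_n|<\infty$.

For a linear RNN with $|\theta_n|\le M$, the perturbation $W\mapsto(1+\beta/M)W$ multiplies the response at lag $l$ by $(1+\beta/M)^l$. Hence a linear target whose kernel does not decay exponentially has $E(\beta)=\infty$ for every $\beta>0$, whenever $E(0)=0$.

**Remark 2.2.** Wang, Li and Li study the equation $\dot h=\sigma(Wh+Ux+b)$. They require $\beta_0$-stability, and identify instability with a jump of $E$ at $0$. Their norm includes a time derivative and divides by the size of the input. In discrete time, our norm already controls the difference $H_{t+1}-H_t$. We do not divide by the input size, because a perturbed bias gives a nonzero output at zero input.

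**Definition 2.3.** The class $\mathcal A$ consists of the Lipschitz, piecewise $C^1$ functions $\sigma$ (finitely many pieces, with one-sided limits of $\sigma'$) for which
$$\tau(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$$
is not identically zero and decays faster than every power of $|z|$. We say that $\sigma$ has a *kink at $0$* if $\sigma(0)=0$ and $\sigma'(0+)\ne\sigma'(0-)$.

The class contains tanh, hardtanh, sigmoid, softplus, GELU, SiLU, ReLU and leaky ReLU.

## 3 Main results

We give two direct theorems, then an inverse theorem, and then combine them. The proofs are in Appendix A.

### 3.1 Stable approximation for real inputs

Consider targets of the form
$$H_t(\mathbf x)=\sum_{j\ge1}F_j\Big(\sum_{l\ge0}\rho_{j,l}\cdot x_{t-l}\Big),\qquad \|\rho_j\|_1\le1,\qquad\sum_j\|F_j\|\le1,\tag{2}$$
where $F_j\in C^{12}[-4,4]$ and $\|F\|=\max_{p\le12}\sup|F^{(p)}|$. By the Stone–Weierstrass theorem, multiples of these targets are dense among fading-memory targets.

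**Theorem 3.1.** *Let $X=[-1,1]^d$ and $\sigma\in\mathcal A$. Assume that $\gamma=\sqrt m$, or that $\gamma=1$ and $\sigma$ has a kink at $0$. There are $M,\beta_0,C>0$, depending only on $\sigma$ and $d$, such that every target (2) has approximants with $|\theta_n|\le M$ and*
$$E(\beta)\le C\beta,\qquad 0\le\beta\le\beta_0.$$
*The same holds for every linear functional with $\|\rho\|_1\le1$.*

The order is optimal: scaling $c$ by $1+\beta/M$ shows that $E(\beta)\ge\beta\|\mathbf H\|/M$.

**Interpretation of Theorem 3.1.** In a linear recurrence, a weight error causes a state error proportional to the state, so amplifying a stored value does not protect it. We instead store a vector $\xi$ as the function $g\mapsto e^{ig\cdot\xi}$ of a Gaussian variable $g$. This function has norm one however large $\xi$ is. We show that a single nonlinear layer pulls nearby states back toward such functions, with constants independent of the dimension of $\xi$. A weight perturbation therefore moves $\xi$ by $O(\beta)$ per step, regardless of $|\xi|$.

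Amplification now helps. The network keeps $2^lx_{t-l}$ in the $l$-th block of $\xi$. An error made at age $l$ changes the remembered input by $O(2^{-l}\beta)$, and these errors are summable.

### 3.2 Stable universality for token inputs

A finite automaton has a finite state set $S$, an initial state $q_0$, updates $q_t=T(q_{t-1},x_t)$ and outputs $F(q_t)$. We take $F$ to have rational values in $[-1,1]$, with $F(q_0)=0$.

**Theorem 3.2.** *Let $X$ be finite, $\sigma\in\mathcal A$ and $\gamma=\sqrt m$. There are $M,\beta_0,C>0$, depending only on $\sigma$ and $X$, with the following properties.*

1. *Every finite automaton is computed exactly by an RNN with $|\theta|\le M$ such that*
$$\|\widehat{\mathbf H}(\cdot;\theta')-\widehat{\mathbf H}(\cdot;\theta'')\|\le C|\theta'-\theta''|\quad\text{whenever }|\theta'-\theta|,\ |\theta''-\theta|\le\beta_0.$$
2. *Every fading-memory target with $\|\mathbf H\|\le1$ has a $\beta_0$-stable approximation with $|\theta_n|\le M$, for which $E$ is $C$-Lipschitz on $[0,\beta_0]$.*

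This covers plain ReLU networks, for which the scalings coincide. By part 1, the gradient of the output in the weights is bounded on the whole ball, wherever it exists. Thus the growth of parameter sensitivity with memory, studied by Zucchet and Orvieto (2024), is not forced by the target.

### 3.3 A Bernstein-type theorem for smooth activations

The remaining case is the plain scaling with an activation that is smooth at $0$. We measure memory by volumes.

**Definition 3.3 (Memory function of order $K$).** Fix an input sequence, a time $t_0\ge0$ and an input coordinate. Let that coordinate of $x_{t_0+1},\dots,x_{t_0+K}$ range over $[-1,1]^K$, and record the $K$ outputs at times $t_0+K+t+i$, $0\le i<K$. Let $\mathcal M_K(\mathbf H)(t)$ be the supremum, over the fixed data, of the outer Lebesgue measure of the recorded subset of $\mathbb R^K$.

Thus $\mathcal M_1(\mathbf H)(t)$ measures the effect of one input after $t$ steps. For a linear functional,
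$$\mathcal M_K(\mathbf H)(t)=2^K\max_{1\le p\le d}\big|\det\big((\rho_{t+i+j})_p\big)_{0\le i,j<K}\big|.\tag{3}$$

**Theorem 3.4.** *Let $X=[-1,1]^d$ and $\gamma=1$. Let $\sigma$ be Lipschitz and $C^1$ near $0$, with $\sigma(0)=0$. Suppose $\mathbf H$ has approximants with bounded weights such that $E(0)=0$ and $E(\beta_0)<\infty$ for some $\beta_0>0$. Then $\mathcal M_K(\mathbf H)(t)$ decays exponentially for some $K$. If $\mathbf H$ is linear, its kernel decays exponentially.*

**Interpretation of Theorem 3.4.** Perturbing the readout shows that the hidden state is bounded in Euclidean norm. Only boundedly many neurons can then be far from $0$ at any time, and the others are almost linear. Long memory is confined to boundedly many directions.

One cannot always take $K=1$. The neuron $h_t=\tanh(h_{t-1}+x_t)$, used as its own target, satisfies the hypotheses, and its response to an impulse decays like $t^{-1/2}$.

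### 3.4 Which activations suffer from the curse of memory

Theorems 3.1 and 3.4 give the following dichotomy.

**Corollary 3.5.** *Let $X=[-1,1]^d$, and let $\sigma$ be linear or in $\mathcal A$, with $\sigma(0)=0$. For each scaling, the following are equivalent.*

1. *Some linear functional whose kernel does not decay exponentially has a stable approximation with bounded weights.*
2. *Every linear functional has one, with $E(\beta)=O(\beta)$.*
3. *The activation has a kink at $0$ (plain scaling), or is nonlinear (mean-field scaling).*

| Activation | Plain scaling | Mean-field scaling |
|---|---|---|
| linear | exponential decay necessary | exponential decay necessary |
| tanh, hardtanh, GELU, SiLU | exponential decay necessary | every summable kernel |
| ReLU, leaky ReLU | every summable kernel | every summable kernel |

This is consistent with the theorem of Wang, Li and Li (2024), which concerns the plain scaling and activations smooth at $0$. Stable long memory is also not special to discrete time: Appendix B gives a continuous-time example.

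## 4 Related work

Universal approximation of fading-memory targets is classical (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018), but those results give no stability radius uniform in the accuracy. Besides the inverse theorems cited above, exponential forgetting has been proved for stacked state-space models (Wang and Xue, 2023) and for uniformly contractive recurrences (Song, 2026). The closest positive result is that of Wang and Li (2024). They obtain stable approximation of long-memory linear functionals by reparameterizing a diagonal recurrence and perturbing only its recurrent parameters. We use no reparameterization of $W$ and allow dense perturbations of all weights.

The idea that nonlinearity corrects errors is well established. It underlies robust simulations of automata (Omlin and Giles, 1996), sequential memory under noise (Toyoizumi, 2012) and recent analyses of state tracking (Chung et al., 2026). Periodic codes have been used as analog error-correcting codes (Sreenivasan and Fiete, 2011), for fault-tolerant circuits (Zlokapa et al., 2022) and for robust continuous attractors (Cotteret et al., 2025). To our knowledge, none of these works gives a spectral weight bound and a worst-case perturbation radius that are both independent of the size of the memory.

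Our proofs borrow several tools. The analog code consists of random Fourier features (Rahimi and Recht, 2007), and protecting a real number by an expanding map is the idea of chaotic codes (Chen and Wornell, 1998). The correction steps adapt the self-corrector of Blum et al. (1993), the long code of Bellare et al. (1998) and the Hermite analysis of Gaussian linearity tests (Khot and Moshkovitz, 2013). Lemma A.1 is a version of the ridgelet formula (Sonoda and Murata, 2017). The inverse theorem uses a squeezing argument of the kind that bounds the dimension of attractors (Ladyzhenskaya, 1982).

## 5 Conclusion

Stability under weight perturbations does not force a nonlinear RNN to forget at any particular rate. For linear targets, the curse of memory remains only when the activation is linear, or when the weight norm keeps almost every neuron in a linear regime.

Several questions are left open. Our networks are very wide, and we do not show that training finds them. For real inputs we prove $E(\beta)\le C\beta$, but not continuity of $E$ at positive $\beta$. Finally, we do not treat the equation $\dot h=\sigma(Wh+Ux+b)$ under mean-field scaling.

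## A Theoretical results and proofs

### A.1 Two classical results

**Gaussian smoothing** (Nelson, 1973; Janson, 1997, Chapters 4–5). Let $g,g'$ be jointly Gaussian vectors, each standard, whose cross-covariance has norm at most $\kappa\le1/2$. For square-integrable $\varphi$,
$$\|\mathbb E[\varphi(g)\mid g']\|_2\le\|\varphi\|_{4/3}.\tag{4}$$
If $\varphi$ is orthogonal to all affine functions, then also
$$\|\mathbb E[\varphi(g)\mid g']\|_2\le\kappa^2\|\varphi\|_2.\tag{5}$$

**Hadamard's theorem** (Hadamard, 1892). Let $\sum_l\rho_lz^l$ have radius of convergence $1$. If $\limsup_t|\det(\rho_{t+i+j})_{0\le i,j<K}|^{1/t}<1$ for some $K$, then the series extends meromorphically to a disc of radius greater than $1$.

### A.2 Proof of Theorem 3.1

We build a recurrence on a Hilbert space and then realize it by a finite network.

If $\gamma=\sqrt m$, put $\sigma_*=\sigma$. Otherwise put $\sigma_*(z)=\sigma'(0+)\max(z,0)+\sigma'(0-)\min(z,0)$. In both cases $\sigma_*\in\mathcal A$, and $\sqrt m\,\sigma_\gamma(z/\sqrt m)\to\sigma_*(z)$.

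Let $\mathcal H$ be a real Hilbert space. A map $\Phi:\mathcal H\times X\to\mathcal H$ has *cost at most $\Gamma$* if
$$\Phi(a,x)=P\sigma_*(Qa+u\cdot x+b)$$
for a probability space $\Omega$, linear operators $Q:\mathcal H\to L^2(\Omega)$ and $P:L^2(\Omega)\to\mathcal H$, and functions $u\in L^2(\Omega;\mathbb R^d)$ and $b\in L^2(\Omega)$, all of norm at most $\Gamma$. A sum of two such maps has cost at most $2\Gamma$, by taking a disjoint union. The next two lemmas are proved in Section A.5.

**Lemma A.1.** *For each $p\ge1$ there is a probability density $\pi_p$ on $\mathbb R^p\times\mathbb R$, with finite second moments, such that every $G\in C^{p+7}(\mathbb R^p)$ supported in $\{|z|\le R\}$ satisfies*
$$G(z)=\mathbb E_{(w,b)\sim\pi_p}[\alpha_G(w,b)\,\sigma_*(w\cdot z+b)]\quad\text{for all }z,$$
*with $\sup|\alpha_G|\le C(\sigma,p,R)\|G\|_{C^{p+7}}$.*

**Lemma A.2.** *Let $\Phi$ have cost at most $\Gamma$. Let $a_0,\ell$ be orthogonal unit vectors, $\Pi$ a finite-rank orthogonal projection fixing both, and $\delta>0$. There is an RNN with $|\theta|\le M$ and a linear map $P_m:\mathbb R^m\to\operatorname{ran}\Pi$ with the following property. For $|\tilde\theta-\theta|\le\beta\le\beta_1$ and any input, put $a_t=a_0+P_m\tilde h_t$. If $\|a_s\|\le3$ for all $s<t$, then*
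$$\|a_t-\Pi\Phi(a_{t-1},x_t)\|\le C_1\beta+\delta,\qquad|\tilde y_t-\langle\ell,a_t\rangle|\le C_1\beta.$$
*The constants $M,\beta_1,C_1$ depend only on $\Gamma,\sigma,d$.*

In the rest of this section, constants depend only on $\sigma$ and $d$.

**Step 1: the register.** Fix a length $N$, and write $\xi\in\mathbb R^{Nd}$ in blocks $\xi^{(0)},\dots,\xi^{(N-1)}\in\mathbb R^d$. Define
$$A\xi=(0,2\xi^{(0)},\dots,2\xi^{(N-2)}),\qquad Bx=(x,0,\dots,0).$$
Let $\mu$ be the standard Gaussian measure on $\mathbb R^{Nd}$. Regard $\mathcal L=L^2(\mu;\mathbb C)$ as a real Hilbert space, and put $e_\xi(g)=e^{ig\cdot\xi}$.

Fix a smooth, compactly supported $\nu:\mathbb C\to\mathbb C$ with $|\nu|\le1$ and $\nu(z)=z/|z|$ for $1/2\le|z|\le3/2$. Let $L=\max(2,\operatorname{Lip}\nu)$. Fix an even integer $k\ge16L$, and put $s_j=(-1)^j$.

Let $f,\omega_1,\dots,\omega_k$ be independent with law $\mu$, and let $\bar\omega$ be the mean of the $\omega_j$. Set
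$$g_j=s_j\Big(\frac{A^\top f}{k}+\sqrt{\frac k{k-1}}\Big(I-\frac{A^\top A}{k^2}\Big)^{1/2}(\omega_j-\bar\omega)\Big),\qquad 1\le j\le k.$$
Each $g_j$ has law $\mu$, and
$$\sum_js_j=0,\qquad\sum_js_jg_j=A^\top f.\tag{6}$$
The cross-covariance of $f$ and $g_j$ has norm at most $2/k$. That of $g_i$ and $g_j$, for $i\ne j$, has norm at most $\max(4/k^2,1/(k-1))\le2/k$.

Write $z^{[1]}=z$ and $z^{[-1]}=\bar z$. Define
$$\Phi_{\rm reg}(a,x)(f)=e^{if\cdot Bx}\ \mathbb E\Big[\prod_{j=1}^k\nu(a(g_j))^{[s_j]}\ \Big|\ f\Big].$$

**Step 2: self-correction.** We claim that there is an absolute $\varepsilon_0>0$ with the following property. If $\|a-e_\xi\|\le\varepsilon\le\varepsilon_0$, then there is $v$ with
$$|v|\le L\varepsilon,\qquad\|\Phi_{\rm reg}(a,x)-e_{A(\xi+v)+Bx}\|\le\varepsilon/2.\tag{7}$$

Write $\nu(a)=e_\xi(1+u)$, $\varphi=\operatorname{Im}u$ and $r=\min(1,|a-e_\xi|)$. Then $|u|\le Lr$. Where $r\le1/2$ we have $|1+u|=1$, so $\operatorname{Re}u=-|u|^2/2$. Elsewhere $|u|\le2\le8r^2$. Hence $|\operatorname{Re}u|\le Cr^2$ everywhere. Expanding the product and using (6),
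$$\prod_j\nu(a(g_j))^{[s_j]}=e_{A\xi}(f)\Big(1+i\sum_js_j\varphi(g_j)+Z\Big),\qquad|Z|\le C\sum_{j,j'}r(g_j)r(g_{j'}).$$

Since $r\le1$ and $\|r\|_2\le\varepsilon$, we have $\|r^2\|_2\le\varepsilon$ and $\|r^2\|_{4/3}\le\varepsilon^{3/2}$. By (4), $\|\mathbb E[r(g_j)^2\mid f]\|_2\le\varepsilon^{3/2}$. For $j\ne j'$, the same inequality gives
$$\mathbb E[r(g_j)^2r(g_{j'})^2]\le\|r^2\|_2\,\|\mathbb E[r(g_{j'})^2\mid g_j]\|_2\le\varepsilon^{5/2}.$$
Therefore $\|\mathbb E[Z\mid f]\|_2\le C\varepsilon^{5/4}$.

Decompose $\varphi(g)=\varphi_0+v\cdot g+\varphi_2(g)$, with $\varphi_2$ orthogonal to affine functions. Both $|v|$ and $\|\varphi_2\|_2$ are at most $L\varepsilon$. By (6),
$$\sum_js_j\varphi(g_j)=f\cdot Av+\sum_js_j\varphi_2(g_j).$$
By (5), the conditional expectation of the last sum given $f$ has norm at most $k(2/k)^2L\varepsilon\le\varepsilon/4$. Finally, $\|1+if\cdot Av-e_{Av}(f)\|_2\le|Av|^2\le C\varepsilon^2$. The distance in (7) is thus at most $\varepsilon/4+C\varepsilon^{5/4}$, which proves the claim.

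**Step 3: the readout.** Let $\Xi=\{\xi:|\xi^{(l)}|_\infty\le2^{l+1}\text{ for all }l\}$. For each term of (2), define $\eta_j\in\mathbb R^{Nd}$ by $\eta_j^{(l)}=2^{-l}\rho_{j,l+1}$. Then $|\eta_j|\le1$, and $|\eta_j\cdot\xi|\le2$ on $\Xi$.

Fix a smooth cutoff $0\le\chi\le1$ on $\mathbb C^2\times\mathbb R$ that equals $1$ where $|z_1|=|z_2|=1$, $|\arg(z_1\bar z_2)|\le2$ and $|s|\le1$. Choose it supported where $1/2<|z_1|,|z_2|<2$, $|\arg(z_1\bar z_2)|<5/2$ and $|s|<3/2$. Put
$$G_j(z_1,z_2,s)=\chi(z_1,z_2,s)\,F_j(s+\arg(z_1\bar z_2)).$$
Let $\mu_j$ be $\mu$ conditioned on $|g\cdot\eta_j|\le1$, an event of probability at least $2/3$. For $g\sim\mu_j$, both $g$ and $g+\eta_j$ have density at most $\frac32e^{3/2}$ with respect to $\mu$. Define
$$\Phi_{\rm out}(a,x)=\sum_j\mathbb E_{g\sim\mu_j}G_j\big(a(g+\eta_j),\,a(g),\,\rho_{j,0}\cdot x\big).$$
Then $|\Phi_{\rm out}|\le1$. The density bound makes $\Phi_{\rm out}$ $C$-Lipschitz in $a$. Moreover,
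$$\Phi_{\rm out}(e_\xi,x)=\sum_jF_j(\rho_{j,0}\cdot x+\eta_j\cdot\xi),\qquad\xi\in\Xi.\tag{8}$$

**Step 4: the cost is bounded independently of $N$.** On $\mathcal H=\mathcal L\oplus\mathbb R$, let $\Phi((a,y),x)=(\Phi_{\rm reg}(a,x),\Phi_{\rm out}(a,x))$. We treat the two components separately.

For $\Phi_{\rm out}$, sample $j$ with probability proportional to $\|F_j\|$, then $g\sim\mu_j$ and $(w,b)\sim\pi_5$. Apply Lemma A.1 to $G_j$, whose $C^{12}$ norm is at most $C\|F_j\|$. The coefficient $\alpha_{G_j}$ divided by the probability of $j$ is at most $C$ in absolute value, which bounds $P$. The density bound and the moments of $\pi_5$ bound $Q$, $u$ and $b$.

For $\Phi_{\rm reg}$, let $p=2k+d$ and let $\chi_0$ be a smooth cutoff equal to $1$ on $X$. Apply Lemma A.1 to the real and imaginary parts of
$$(z_1,\dots,z_k,x)\longmapsto\chi_0(x)\,e^{if^{(0)}\cdot x}\prod_j\nu(z_j)^{[s_j]}.$$
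The resulting coefficient satisfies $|\alpha|\le C(1+|f^{(0)}|)^{p+7}$. Let $\Omega$ carry the law of $(f,\omega_1,\dots,\omega_k)$ and an independent $(w,b)\sim\pi_p$, reweighted by a density proportional to $(1+|f^{(0)}|)^{2p+14}$. Write $w=(w',w'')\in\mathbb R^{2k}\times\mathbb R^d$, and set
$$Qa=w'\cdot(a(g_1),\dots,a(g_k)),\qquad u=w'',\qquad(Ph)(f)=\mathbb E[\alpha h\mid f].$$
Jensen's inequality and the reweighting give $\|P\|\le C$. The vector $A^\top f$ does not involve $f^{(0)}$, so each $g_j$ still has law $\mu$ after reweighting. Hence $\|Q\|\le C$, and $\Phi$ has cost at most $C$.

**Step 5: the perturbed trajectory.** Fix $\delta>0$. The set $\{e_\xi:\xi\in\Xi\}$ is compact. So there is a finite-rank orthogonal projection $\Pi_0$ on $\mathcal L$ that fixes $e_0$ and moves every point of this set by at most $\delta$. Apply Lemma A.2 with $\Pi=\Pi_0\oplus\mathrm{id}$, initial state $(e_0,0)$ and $\ell=(0,1)$. Write $(a_t,y_t)$ for the resulting sequence under a perturbation of size at most $\beta$.

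Put $\varepsilon=2(C_1\beta+2\delta)$. Take $\beta\le\beta_1$ and $\delta$ small enough that $\varepsilon\le\min(\varepsilon_0,1/(2L))$. We show by induction that $|y_t|\le2$ and that there is $\xi_t$ with
$$\|a_t-e_{\xi_t}\|\le\varepsilon,\qquad|2^{-l}\xi_t^{(l)}-x_{t-l}|_\infty\le2L\varepsilon(1-2^{-l})\quad(0\le l<N).\tag{9}$$
These bounds imply $\xi_t\in\Xi$ and $\|(a_t,y_t)\|\le3$. They hold at $t=0$ with $\xi_0=0$.

Assume them up to time $t-1$. Take $v$ from (7) and set $\xi_t=A(\xi_{t-1}+v)+Bx_t$. Then $\xi_t^{(0)}=x_t$ and
$$2^{-l-1}\xi_t^{(l+1)}=2^{-l}\xi_{t-1}^{(l)}+2^{-l}v^{(l)},$$
which gives the second bound in (9). Lemma A.2 and (7) give
$$\|a_t-e_{\xi_t}\|\le(C_1\beta+\delta)+\varepsilon/2+\delta=\varepsilon,\qquad|y_t|\le1+C_1\beta+\delta\le2.$$
This completes the induction.

By Lemma A.2, the Lipschitz bound on $\Phi_{\rm out}$, (8) and (9),
$$|\tilde y_t-H_t(\mathbf x)|\le C\varepsilon+\sum_j\|F_j\|\sum_{l>N}|\rho_{j,l}|_1.$$
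The last term tends to $0$ as $N\to\infty$, by dominated convergence. The network does not depend on $\beta$. Taking $N=n$ and $\delta=1/n$ gives $E(\beta)\le C\beta$ on a fixed interval $[0,\beta_0]$.

For a linear functional, take the single term $F_1(s)=s/4$ and multiply $c$ by $4$. This multiplies $M$ and $C$ by at most $4$. ∎

### A.3 Proof of Theorem 3.2

Here constants depend only on $\sigma$ and $X$. We multiply the hidden state by $\sqrt m$ and use root-mean-square norms $\|\cdot\|$, so that the activation is $\sigma$ itself.

**Step 1: gates.** Choose $\lambda\in\mathbb R^d$ so that the points $z=u+\lambda\cdot x$, for $u\in\{0,1,2,3\}$ and $x\in X$, are distinct. For almost every $(w,b)$, $\sigma$ is $C^1$ near all the points $wz+b$. Differentiating Lemma A.1 under the expectation shows that the corresponding vectors $(\sigma(wz+b),w\sigma'(wz+b))_z$ span the space of all values and derivatives at these points. So there are finitely many such pairs $(w_j,b_j)$, and functions $\psi_s(z)=\sum_j\alpha_{s,j}\sigma(w_jz+b_j)$ for $s\in X$, with
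$$\psi_s(u+\lambda\cdot x)=\mathbf 1[x=s]\,(u\bmod2),\qquad\psi_s'(u+\lambda\cdot x)=0.\tag{10}$$

**Step 2: the network.** Let $\mathcal G$ be the group of functions $f:S\to\{0,1\}$ with $f(q_0)=0$, under addition $\oplus$ modulo $2$. Choose a multiple $n$ of $|\mathcal G|$ such that $nF$ is integer-valued. For $i\le n$, put $f_i=\mathbf 1[F\ge i/n]$ and $f_{n+i}=\mathbf 1[F\le-i/n]$. Let $f_{2n+1},\dots,f_{3n}$ list every element of $\mathcal G$ equally often.

The codeword of a state $q$ is $a^q=(f_i(q))_{i\le3n}$. We have $a^{q_0}=0$ and
$$F(q)=\frac1n\sum_{i\le n}\big(a^q(i)-a^q(n+i)\big).\tag{11}$$
For $a\in\mathbb R^{3n}$ and $g\in\mathcal G$, let $\bar a(g)$ be the mean of $a(i)$ over the $i>2n$ with $f_i=g$. Then $\mathbb E_g\bar a(g)^2\le3\|a\|^2$ for uniform $g$.

Write $f_i(T(q,s))=f_{i,s}(q)\oplus\kappa_{i,s}$, with $f_{i,s}\in\mathcal G$ and $\kappa_{i,s}\in\{0,1\}$. The neurons are indexed by $(i,g,s,j)$. Define
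$$Z(a,x)_{i,g,s,j}=w_j\big(\bar a(g)+\bar a(g\oplus f_{i,s})+\kappa_{i,s}+\lambda\cdot x\big)+b_j,$$
$$(Ph)(i)=\sum_{s,j}\alpha_{s,j}\,\mathbb E_g\,h_{i,g,s,j}.$$
The network is $h_t=\sigma(Z(Ph_{t-1},x_t))$, with the linear readout (11) applied to $Ph_t$. All these maps have coefficients of norm at most $C$, so $|\theta|\le M$.

For $a=a^q$, the integer $\bar a(g)+\bar a(g\oplus f_{i,s})+\kappa_{i,s}$ has parity $f_i(T(q,s))$. By (10), $P\sigma(Z(a^q,x))=a^{T(q,x)}$. The network therefore computes the automaton exactly.

**Step 3: contraction near codewords.** Put $\Phi(a,x;\zeta)=P\sigma(Z(a,x)+\zeta)$. We claim that for some $\varepsilon\in(0,1)$,
$$\|\Phi(a,x;\zeta)-\Phi(a',x;\zeta)\|\le\tfrac12\|a-a'\|\quad\text{if }\|a-a^q\|,\ \|a'-a^q\|,\ \|\zeta\|\le\varepsilon.\tag{12}$$
With $e=a-a'$, the $i$-th coordinate of the difference is
$$\sum_s\mathbb E_g\big[D_{i,g,s}\,(\bar e(g)+\bar e(g\oplus f_{i,s}))\big].$$
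Here $D_{i,g,s}=\sum_j\alpha_{s,j}w_jd_j$, where $d_j$ is the mean slope of $\sigma$ between the two preactivations of neuron $(i,g,s,j)$.

We always have $|D|\le C$. By (10), for every $\eta>0$ there is $\varrho>0$ such that $|D_{i,g,s}|\le\eta$ when all these preactivations are within $\varrho$ of their values in $Z(a^q,x)$. By Chebyshev's inequality, this condition fails for a fraction at most $C\varepsilon^2/\varrho^2$ of the triples. Apply Cauchy–Schwarz in $g$ and average over $i$. The left side of (12) is then at most $C(\eta+\varepsilon/\varrho)\|e\|$. Choosing $\eta$ and then $\varepsilon$ proves the claim.

**Step 4: perturbations.** For a perturbed network, $a_t=Ph_t$ satisfies $a_t=\Phi(a_{t-1},x_t;\zeta_t)$, where $\|\zeta_t\|\le\beta_0(\|h_{t-1}\|+\sqrt d+1)$. The map $\Phi$ is $C$-Lipschitz in $\zeta$. If $\beta_0$ is small, (12) and induction give
$$\|h_t\|\le C,\qquad\|\zeta_t\|\le C\beta_0\le\varepsilon,\qquad\|a_t-a^{q_t}\|\le\varepsilon/2+C\beta_0\le\varepsilon.$$
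Run $\theta'$ and $\theta''$ on the same input. Let $d_a,d_h,d_\zeta$ be the suprema over $t$ of the distances between their respective variables. These are finite, and
$$d_\zeta\le\beta_0d_h+C|\theta'-\theta''|,\qquad d_a\le\tfrac12d_a+Cd_\zeta,\qquad d_h\le C(d_a+d_\zeta).$$
For small $\beta_0$ this gives $d_h\le C|\theta'-\theta''|$, and part 1 follows.

By compactness of $X^{\mathbb N}$, a fading-memory target is a uniform limit of rational-valued functions of finitely many recent inputs. These are computed by automata, so $E(0)=0$. By part 1 and radial contraction toward $\theta_n$, the perturbation error of each approximant is $C$-Lipschitz in $\beta$. The same then holds for the limit superior. ∎

### A.4 Proof of Theorem 3.4

Let $|\theta_n|\le M$. Put $\kappa=\sigma'(0)$, $\sigma^\circ(z)=\sigma(z)-\kappa z$ and $A_n=\kappa W_n$. Constants are independent of $n$.

**Step 1: bounded states.** After discarding finitely many $n$, every perturbation of size at most $\beta_0$ has error at most $E(\beta_0)+1$. For a state $h\ne0$ reached by a perturbed network, compare the readouts $c_n\pm\beta_0h/|h|$. This gives $|h|\le(E(\beta_0)+1)/\beta_0$. Hence all states and preactivations of all perturbed networks have norm at most some $R$.

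**Step 2: the linear part contracts up to bounded rank.** We claim that there are $p$ and $K_0$ such that, for every $n$,
$$A_n^p=F_n+S_n,\qquad\operatorname{rank}F_n\le K_0,\qquad|S_n|\le1/8.\tag{13}$$
This is clear if $\kappa=0$ or the widths are bounded. Otherwise, take the Banach algebra of bounded sequences of complex matrices of these sizes, modulo the closure of the ideal of sequences of bounded rank. It suffices to show that the class $[A]$ has spectral radius less than $1$. Gelfand's formula then gives (13), after taking real parts.

Suppose $z-[A]$ is not invertible for some $|z|\ge1$. Then for all $J$ and $\varepsilon>0$, some $z-A_n$ has at least $J$ singular values below $\varepsilon$. (Otherwise, inverting on the remaining singular directions would give an inverse in the quotient.) So there is a complex subspace $V$ of dimension $J$ on which $|\ell^*(z-A_n)|\le\varepsilon|\ell|$.

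An extreme point of $\{\ell\in V:|\operatorname{Re}\ell_i|,|\operatorname{Im}\ell_i|\le1\text{ for all }i\}$ has at least $2J$ real coordinates equal to $\pm1$. Normalizing it gives $\ell\in V$ with $|\ell|=1$ and $|\ell|_\infty\le J^{-1/2}$.

Put $\delta=\beta_0/M$ and $\widetilde W=(1+\delta)W_n$. Move $b_n$ by $\pm\beta_0$ along the longer of $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$, so that $|\ell^*\tilde b|\ge\beta_0/2$. Run this network on the zero input, and put $s_t=\ell^*h_t$ and $\zeta=(1+\delta)z$. For every $\eta>0$ we have $|\sigma^\circ(v)|\le\eta|v|+C_\eta v^2$ on $\mathbb R$. Therefore
$$s_t=\zeta s_{t-1}+\kappa\ell^*\tilde b+r_t,\qquad|r_t|\le(1+\delta)\varepsilon R+\eta R+C_\eta R^2J^{-1/2}.$$
Since $s_0=0$, $|s_t|\le R$ and $|\zeta|>1$, we have $\sum_{t\ge1}\zeta^{-t}(\kappa\ell^*\tilde b+r_t)=0$. Hence
$$\frac{|\kappa|\beta_0}{2|\zeta-1|}\le\frac{\sup_t|r_t|}{|\zeta|-1}.$$
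The number $\zeta$ is fixed. Choosing $\eta$ and $\varepsilon$ small, and then $J$ large, gives a contradiction.

**Step 3: squeezing.** We claim that there are $D$ and $\varrho_0>0$ with the following property. Take a set of reachable states of $\theta_n$ with diameter at most $\varrho\le\varrho_0$, and apply the same $p$ inputs to all of them. Then the image is a union of at most $2^D$ sets of diameter at most $\varrho/2$.

Fix one state in the set, with subsequent preactivations $z_1,\dots,z_p$. For any other state in the set, let $e_t$ be the difference of the states after $t$ steps. These differences, and those of the preactivations, are at most $\Lambda\varrho$, where $\Lambda$ depends only on $M,\sigma,p$.

Given $\eta>0$, choose $s>0$ so that $\sigma^\circ$ is $\eta$-Lipschitz on $[-2s,2s]$, and put $\varrho_0=s/\Lambda$. The set $I_t=\{i:|z_{t,i}|>s\}$ has at most $R^2/s^2$ elements. The vector $e_t-A_ne_{t-1}$ is the sum of a vector supported on $I_t$ and a vector of norm at most $\eta\Lambda\varrho$. By (13), $e_p$ lies within $(1/8+C\eta)\varrho$ of the subspace
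$$\operatorname{ran}F_n+\sum_{t=1}^pA_n^{p-t}\,\mathbb R^{I_t},$$
where $C$ does not depend on $\eta$. Fix $\eta$ so that this distance is at most $\varrho/6$.

The subspace has dimension at most $K_0+pR^2/s^2$. Its ball of radius $\Lambda\varrho$ can therefore be cut into at most $2^D$ pieces of diameter $\varrho/6$, for a constant integer $D$. Grouping the states by the piece containing the projection of $e_p$ proves the claim.

**Step 4: volumes.** Let $K=D+1$, and fix the data in Definition 3.3. The state at time $t_0+K$ is a $C$-Lipschitz function of the $K$ varying inputs. So these states lie in at most $C$ sets of diameter $\varrho_0$.

Apply Step 3 a total of $j=\lfloor t/p\rfloor$ times. The recorded outputs occur at most $p+K$ steps later, so they lie in $C2^{Dj}$ cubes of side $C2^{-j}$. Since $E(0)=0$, we may choose $n$ with approximation error at most $2^{-j}$. The same covering bound then holds for the target, and
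$$\mathcal M_K(\mathbf H)(t)\le C\,2^{(D-K)j}=C\,2^{-\lfloor t/p\rfloor}.$$

Now let $\mathbf H$ be linear, and consider one coordinate of its kernel. The series $\sum_l\rho_lz^l$ is bounded in the unit disc. If its radius of convergence were $1$, then (3) and Hadamard's theorem would extend it meromorphically to a larger disc. Boundedness excludes poles on the unit circle, so the radius would exceed $1$, a contradiction. The kernel therefore decays exponentially. ∎

### A.5 Proofs of lemmas

**Proof of Lemma A.1.** Let $\tau$ be the second difference of $\sigma_*$, and let $\hat\tau(r)=\int\tau(v)e^{-irv}dv$. This function is smooth, and it is nonzero on some interval in $(0,\infty)$. Let $\chi$ be a smooth bump of integral $1$ supported in that interval.

Write $G(z)=\int\widehat G(w)e^{iw\cdot z}dw$. Substitute $w\mapsto rw$, use the identity $e^{irv}=\hat\tau(r)^{-1}\int\tau(v+b)e^{-irb}db$, and average over $r$ against $\chi$. By Fubini's theorem,
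$$G(z)=\iint\alpha_0(w,b)\,\tau(w\cdot z+b)\,dw\,db,\qquad\alpha_0(w,b)=\int\frac{\chi(r)r^p}{\hat\tau(r)}\widehat G(rw)e^{-irb}dr.$$
Since $G$ has bounded support, the derivatives of $\widehat G$ of order at most $4$ are bounded by $C\|G\|_{C^{p+7}}(1+|w|)^{-p-7}$. Four integrations by parts in $r$ give
$$|\alpha_0(w,b)|\le C\|G\|_{C^{p+7}}(1+|w|)^{-p-3}(1+|b|)^{-4}.$$
Let $\pi_p$ be proportional to $(1+|w|)^{-p-3}(1+|b|)^{-4}$. Expand $\tau$ into its three terms and shift $b$; all the integrals converge absolutely. The lemma holds with
$$\alpha_G(w,b)=\operatorname{Re}\big[\alpha_0(w,b-1)-2\alpha_0(w,b)+\alpha_0(w,b+1)\big]\big/\pi_p(w,b).\qquad∎$$

**Proof of Lemma A.2.** A constant map is represented by one neuron with zero input weights. Hence $\Psi(a,x)=\Phi(a_0+a,x)-a_0$ has cost at most some $\Gamma'$ depending only on $\Gamma$ and $\sigma$. Let $P,Q,u,b$ represent it, and put $V=\operatorname{ran}\Pi$.

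Since $V$ is finite-dimensional, there are $p,q\in L^2(\Omega;V)$ with $\Pi Ph=\mathbb E[ph]$ and $Qa=\langle q,a\rangle$ for $a\in V$. Sample $\omega_1,\dots,\omega_m$ independently from $\Omega$. Let $P_m$ have columns $p(\omega_i)/\sqrt m$. Let $Q_m,U_m,b_m$ have rows $q(\omega_i)/\sqrt m$, $u(\omega_i)/\sqrt m$ and $b(\omega_i)/\sqrt m$.

The Gram matrices $P_mP_m^*$, $Q_m^*Q_m$, $U_m^\top U_m$ and $b_m^\top b_m$ have fixed size and obey the law of large numbers. So with probability tending to $1$, all four maps have norm at most $2\Gamma'$.

For fixed $(a,x)\in V\times X$, put $z=\langle q,a\rangle+u\cdot x+b$. Then
$$P_m\sigma_\gamma(Q_ma+U_mx+b_m)=\frac1m\sum_ip(\omega_i)\,\sqrt m\,\sigma_\gamma\big(z(\omega_i)/\sqrt m\big).$$
This converges in probability to $\mathbb E[p\,\sigma_*(z)]=\Pi\Psi(a,x)$. Indeed, dominated convergence, with majorant $C\|p\|(1+|z|)$, lets us replace the activation by $\sigma_*$, and the law of large numbers then applies. On the event above, these maps are uniformly Lipschitz in $(a,x)$. Using a finite net, we can therefore fix $m$ and a sample for which the norm bounds hold and the error is at most $\delta$ on $\{a\in V:\|a\|\le4\}\times X$.

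Set $\theta=(Q_mP_m,\,U_m,\,b_m,\,P_m^*\ell)$. A perturbed network satisfies
$$\tilde h_t=\sigma_\gamma\big(Q_m(a_{t-1}-a_0)+U_mx_t+b_m+\zeta_t\big),\qquad|\zeta_t|\le\beta(|\tilde h_{t-1}|+\sqrt d+1).$$
In both scalings, $|\sigma_\gamma(z)|\le|\sigma(0)|+\operatorname{Lip}(\sigma)|z|$ for $z\in\mathbb R^m$. Take $\beta_1=1/(2\operatorname{Lip}\sigma)$. As long as $\|a_{t-1}\|\le3$, we get $|\tilde h_t|\le C+|\tilde h_{t-1}|/2$. Hence $|\tilde h_t|\le C$ and $|\zeta_t|\le C\beta$.

The first estimate follows because $P_m\sigma_\gamma$ is $C$-Lipschitz. The second follows from $c^\top\tilde h_t=\langle\ell,a_t\rangle$ and $|\tilde c-c|\le\beta$. ∎

## B A continuous-time example

Let $d=1$, let $\sigma$ be hardtanh, and consider the leaky mean-field network
$$\dot h=-h+\sigma\big(Wh+\sqrt m\,(Ux+b)\big),\qquad\hat y=c^\top h/\sqrt m,\qquad h_0=0,\qquad|x_t|\le1.$$
Let $\pi$ be a probability measure on $(0,1]$, and let the target be convolution with $\rho(t)=\int\lambda e^{-\lambda t}d\pi(\lambda)$. For $\alpha>1$, the choice $d\pi=(\alpha-1)\lambda^{\alpha-2}d\lambda$ gives $\rho(t)\asymp t^{-\alpha}$ as $t\to\infty$.

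**Proposition B.1.** *This target has a stable approximation with $|\theta_m|\le1$, in the uniform norm of the output and its time derivative.*

*Proof.* Sample $\lambda_i$ independently from $\pi$. Take $W=\operatorname{diag}(1-\lambda_i)$, $U_i=\lambda_i/\sqrt m$, $b=0$ and $c_i=1/\sqrt m$. The preactivations stay in $[-1,1]$, so $\dot h_i=\lambda_i(x-h_i)$. The kernel $m^{-1}\sum_i\lambda_ie^{-\lambda_it}$ converges to $\rho$ in $L^1$ almost surely, and so does its derivative. Its value at $0$ also converges. Hence $E(0)=0$.

Let $\|\cdot\|$ be the root-mean-square norm. Under a perturbation of size $\beta$ we still have $|\tilde h_i|\le1$. The preactivations are therefore disturbed by a vector $\zeta$ with $\|\zeta\|\le3\beta$. The error $e=\tilde h-h$ satisfies $|e_i|\le2$ and
$$\frac d{dt}|e_i|\le-\lambda_i|e_i|+|\zeta_i|.$$
Splitting the neurons at $\lambda_i=\sqrt\beta$ gives
$$\limsup_m\ \sup_t\|e\|\le3\sqrt\beta+2\,\pi\big((0,\sqrt\beta]\big)^{1/2},$$
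uniformly over inputs and perturbations. Also $\|\dot e\|\le2\|e\|+3\beta$, and the readout perturbation contributes at most $3\beta$. So $E(\beta)\to0$ as $\beta\to0$. ∎
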